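# Newton methods for functions self-concordant along geodesics: the exact order of the damped step, and a quadratically convergent step

Claude

*Autonomous unpublished manuscript*

**Abstract** We study closed, nondegenerate functions that are self-concordant along geodesics. The domain is a convex open subset of a geodesically complete and geodesically connected manifold with a symmetric affine connection. Jiang, Moore and Ji stated that the damped Newton method satisfies $\lambda_+\le2\lambda^2$ in this class, where $\lambda$ is the Newton decrement. Their proof is known to have a gap, and later work obtains quadratic convergence under a stronger definition. We prove that the damped step satisfies $\lambda_+\le\frac32\lambda^{3/2}$ for $\lambda\le1/2$, and that the exponent $3/2$ is sharp. Hence the quadratic estimate fails for every constant. We then define a centered step, which uses the same gradient and Hessian and satisfies $\lambda_+\le9\lambda^2$ for $\lambda\le1/10$, independently of dimension and curvature. The centered step solves a geometric subproblem whose cost we do not bound. A finite version in dimension $n$ has constant $O(\sqrt n)$. The resulting methods need $O(f(p_0)-\min f+\ln\ln(1/\epsilon))$ iterations. The square-root complexity of path-following also extends to barriers that are self-concordant only along geodesics.

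**Keywords** Self-concordant functions · Damped Newton method · Order of convergence · Geodesics · Interior-point methods

## 1 Introduction

The polynomial complexity of interior-point methods rests on one fact. For a self-concordant function, Newton's method converges quadratically in a region, and with a constant, that do not depend on the function [1,2]. In Euclidean space, self-concordance can be checked one line at a time. The third derivative is a symmetric tensor, so a bound on its diagonal controls all its values.

On a manifold, lines are replaced by geodesics. Newton's method still converges quadratically near a nondegenerate minimizer of a smooth function [3], but the constants depend on the function and on the curvature. Following Udriste [4], Jiang, Moore and Ji [5] sought a uniform theory. They required self-concordance along every geodesic. Their main theorem [5, Theorem 4] states that the damped Newton method satisfies
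$$\lambda_f(p_{k+1})\le2\lambda_f(p_k)^2.\tag{1}$$
They deduce that the local phase takes $O(\ln(1/\epsilon))$ steps.

Hirai, Nieuwboer and Walter [8] pointed out that the proof overlooks the asymmetry of the third covariant derivative (see also [7]). They bound the whole tensor instead. Under this stronger condition they prove, on Riemannian manifolds, that the full Newton step gives $\lambda_+\le(\lambda/(1-\lambda))^2$, and they construct a path-following method [8, Theorems 1.2 and 1.3]. For the original condition, the established guarantee is the decrease of the function along a damped step; see [5,6] and [8, Theorem 3.18]. Lower bounds on barrier parameters are also known under that condition [9]. To our knowledge, it has remained open whether (1) is true, and whether any Newton-type method has a uniform quadratic rate in the original class.

This paper answers both questions, with no assumption on curvature or on mixed third derivatives.

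1. A centered Newton step satisfies $\lambda_+\le9\lambda^2$ for $\lambda\le1/10$ (Theorem 2). Up to the factor 9, this is optimal among steps that use only the value, gradient and Hessian at the current point. Theorem 3 gives a finite procedure with constant $O(\sqrt n)$ for $\lambda\le c/n$.
2. The damped step has order $3/2$ (Theorem 1), and this is its exact worst-case order. Theorem 5 attains it for any prescribed number of steps, on a surface that satisfies all the assumptions of [5]. Theorem 6 attains it for one step on Riemannian manifolds of growing dimension.
3. Order $3/2$ suffices for path-following with the usual complexity (Theorem 4).

Several ingredients are borrowed. Theorem 1 is a short consequence of inequalities in [5, Theorem 3]. Reaching the exponent $3/2$ through function values is familiar from cubic regularization [10]. Our centers are a geodesic version of Minkowski's points of maximal symmetry [11]. Theorem 4 follows the scheme of [2,8]. Example 2 encodes a potential in a metric, as Eisenhart did [12], and uses the anisotropic scaling by which gradient maps approximate triangular maps [13].

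Section 2 fixes the setting, and Sect. 3 recalls the basic inequalities. Section 4 relates the Newton decrement to the position of the minimizer. The algorithms are analyzed in Sect. 5, and the two lower bounds are constructed in Sect. 6.

## 2 Assumptions and notations

| Symbol | Meaning |
|---|---|
| $M$, $n$ | a smooth manifold and its dimension |
| $\nabla$, $\exp$ | a smooth symmetric affine connection and its exponential map |
| $D$ | the domain of $f$ |
| $\nabla_X^if(p)$ | the $i$th derivative of $t\mapsto f(\exp_ptX)$ at $t=0$ |
| $\omega(t)$, $\omega_*(t)$ | $t-\ln(1+t)$ and $-t-\ln(1-t)$ |

Constants implied by $O(\cdot)$ are absolute.

**Assumption 1**

(1) $M$ is geodesically complete, and any two of its points are joined by at least one geodesic.

(2) $D\subseteq M$ is open and contains every geodesic segment whose endpoints lie in $D$.

Part (1) holds on every connected complete Riemannian manifold. In [5] the joining geodesic is also required to be unique, and part (2) is used tacitly in the proof of Theorem 2 there.

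We use two elementary facts. For $0\le t<1$,
$$\frac{t^2}2-\frac{t^3}3\le\omega(t)\le\frac{t^2}2\le\omega_*(t)\le\frac{t^2}2+\frac{t^3}{3(1-t)},\qquad\omega_*(t)\le\omega\Big(\frac t{1-t}\Big).\tag{2}$$
The first follows from the power series, and the second by comparing derivatives.

## 3 Self-concordant functions

**Definition 1** ([5], with $M_f=2$) A $C^3$ function $f:D\to\mathbb R$ is *self-concordant* if its graph is closed in $M\times\mathbb R$ and
$$\nabla_X^2f(p)>0,\qquad|\nabla_X^3f(p)|\le2\,[\nabla_X^2f(p)]^{3/2}$$
for all $p\in D$ and all nonzero $X\in T_pM$.

From now on the term has this meaning. The Hessian defines an inner product $\langle\cdot,\cdot\rangle_p$ with norm $\|X\|_p=[\nabla_X^2f(p)]^{1/2}$. The following known estimates [2,5] involve one geodesic at a time, so the gap in [5] does not affect them.

**Property 1** *Let $f$ be self-concordant, $p\in D$, $X\in T_pM$, $r=\|X\|_p$ and $\varphi(t)=f(\exp_ptX)$. If $\exp_pX\in D$, then*
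$$f(\exp_pX)\ge f(p)+\nabla_Xf(p)+\omega(r).\tag{3}$$
*If $r<1$, then $\exp_pX\in D$ and*
$$f(\exp_pX)\le f(p)+\nabla_Xf(p)+\omega_*(r),\qquad\varphi'(1)\le\varphi'(0)+\frac{r^2}{1-r}.\tag{4}$$

*Proof* Let $X\ne0$. By Assumption 1, $\varphi$ is defined on an open interval, and there $|((\varphi'')^{-1/2})'|\le1$. For $t\ge0$ this gives $\varphi''(t)\ge r^2/(1+tr)^2$, and also $\varphi''(t)\le r^2/(1-tr)^2$ if $tr<1$. The interval cannot end at a time $t<1/r$. Indeed, $\varphi$ would have a finite limit there, while the graph is closed and $D$ is open. Integration gives (3) and (4). □

## 4 Newton decrement

Let $f$ be self-concordant. Its quadratic model at $p$ is
$$N_{f,p}(X)=f(p)+\nabla_Xf(p)+\tfrac12\|X\|_p^2 .$$
By (2)–(4),
$$|f(\exp_pX)-N_{f,p}(X)|\le\|X\|_p^3\qquad\text{if }\|X\|_p\le2/3.\tag{5}$$

**Definition 2** The *Newton direction* $X_N=X_N(p)$ is the minimizer of $N_{f,p}$. The *Newton decrement* is $\lambda(p)=\lambda_f(p)=\|X_N\|_p$.

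Thus $\lambda(p)$ is the dual norm of $df(p)$, and
$$N_{f,p}(X)=f(p)-\tfrac12\lambda(p)^2+\tfrac12\|X-X_N\|_p^2.\tag{6}$$
Write $f^\star=\inf_Df$. The next lemma is essentially contained in [5, Theorems 2 and 3].

**Lemma 1** *Let $\lambda=\lambda(p)$ and $p_+=\exp_p(X_N/(1+\lambda))$. Then $f$ is nonincreasing along the geodesic step from $p$ to $p_+$, and*
$$f^\star\le f(p_+)\le f(p)-\omega(\lambda).\tag{7}$$
*If $\lambda<1$, then $f$ has a unique minimizer $p^\star$, and*
$$f(p)-f^\star\le\omega_*(\lambda).\tag{8}$$

*Proof* Apply (4) to $X=X_N/(1+\lambda)$. The first inequality gives (7). The second gives $\varphi'(1)\le0$, and $\varphi$ is convex.

Every $q\in D$ can be written as $\exp_pX$. With $t=\|X\|_p$, (3) gives $f(q)\ge f(p)-\lambda t+\omega(t)$. For $\lambda<1$ the right side has minimum $f(p)-\omega_*(\lambda)$, and it tends to infinity with $t$. So a minimizing sequence lies in the image of a compact ball. Since the graph is closed, a limit point is a minimizer. Uniqueness follows from (3) at $p^\star$. □

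The model predicts descent on an ellipsoid in $T_pM$. We will work with its image in $M$,
$$E_p=\{\exp_pX:N_{f,p}(X)\le f(p)\}=\{\exp_pX:\|X-X_N\|_p\le\lambda(p)\}.$$
This set depends only on the geodesics and on the gradient and Hessian at $p$. The next lemma shows that it is nearly a ball about $p^\star$.

**Lemma 2** *Let $0<\lambda=\lambda(p)\le1/10$, $a=\lambda(1-4\lambda)$ and $b=\lambda(1+4\lambda)$. For every $Z\in T_{p^\star}M$,*
$$\|Z\|_{p^\star}\le a\ \Longrightarrow\ \exp_{p^\star}Z\in E_p\ \Longrightarrow\ \|Z\|_{p^\star}\le b.$$

*Proof* Put $f_-=f(p)-2\lambda^2+\omega(2\lambda)$ and $f_+=f(p)-2\lambda^2+\omega_*(2\lambda)$. We first show that
$$\{q\in D:f(q)\le f_-\}\subseteq E_p\subseteq\{q\in D:f(q)\le f_+\}.\tag{9}$$
If $N_{f,p}(X)\le f(p)$, then $\|X\|_p\le2\lambda$. As $\omega_*(t)-t^2/2$ is increasing, (4) gives the right inclusion.

Now let $q=\exp_pX\in D\setminus E_p$ and $t=\|X\|_p$, so that $N_{f,p}(X)>f(p)$. If $t\le2\lambda$, then (3) gives
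$$f(q)>f(p)+\omega(t)-t^2/2\ge f_- .$$
If $t>2\lambda$, then $f(q)\ge f(p)-\lambda t+\omega(t)>f_-$, because $\omega'>\lambda$ on $[2\lambda,\infty)$. This proves (9).

By (2), (7) and $\lambda\le1/10$,
$$\omega_*(a)\le\frac{a^2}2+\frac{\lambda^3(1-4\lambda)}3\le\frac{\lambda^2}2-3\lambda^3\le\omega(\lambda)+\omega(2\lambda)-2\lambda^2\le f_--f^\star .$$
By (2), (8) and $(1+4\lambda)^3\le1+18\lambda$,
$$f_+-f^\star\le\frac{\lambda^2}2+\frac{3\lambda^3}{1-2\lambda}\le\frac{\lambda^2}2+\Big(\frac{11}3+2\lambda\Big)\lambda^3\le\frac{b^2}2-\frac{b^3}3\le\omega(b).$$
The two implications now follow from (9), using (4) and (3) at $p^\star$. □

## 5 Damped and centered Newton algorithms for self-concordant functions

We begin with the algorithm of [5].

**Algorithm 1** *(Damped Newton algorithm)*

Step 0: Choose $p_0\in D$.

Step $k+1$: Set $p_{k+1}=\exp_{p_k}\big(X_N(p_k)/(1+\lambda(p_k))\big)$.

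**Theorem 1** *Let $f$ be self-concordant and let Assumption 1 hold. If $\lambda=\lambda(p_k)\le1/2$ in Algorithm 1, then*
$$f(p_{k+1})-f^\star\le\tfrac45\lambda^3,\qquad\lambda(p_{k+1})\le\tfrac32\lambda^{3/2}.$$

*Proof* By (7) at $p_{k+1}$, and (7) and (8) at $p_k$,
$$\omega(\lambda(p_{k+1}))\le f(p_{k+1})-f^\star\le\omega_*(\lambda)-\omega(\lambda)=2\Big(\frac{\lambda^3}3+\frac{\lambda^5}5+\cdots\Big).$$
The last expression is at most $8(\ln3-1)\lambda^3\le\frac45\lambda^3$. The function $\omega(s)/s^2$ is decreasing and exceeds $0.36$ at $s=0.6$. Since $\frac32\lambda^{3/2}<0.6$, we get $\omega(\frac32\lambda^{3/2})\ge0.81\lambda^3$. □

The full Newton step takes the center of the ellipsoid in $T_pM$ and then applies $\exp_p$. To recover order two, we apply $\exp_p$ first and take a center afterwards.

**Definition 3** Let $0<\lambda=\lambda(p)\le1/10$ and $\sigma=(1-4\lambda)/(1+4\lambda)$. A point $q\in E_p$ is a *center* of $E_p$ if, for all $Y\in T_qM$,
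$$\exp_qY\in E_p\ \Longrightarrow\ \exp_q(-\sigma Y)\in E_p .$$

**Algorithm 2** *(Centered Newton algorithm)*

Step 0: Choose $p_0\in D$.

Step $k+1$: If $\lambda(p_k)>1/10$, take the step of Algorithm 1. If $0<\lambda(p_k)\le1/10$, let $p_{k+1}$ be any center of $E_{p_k}$. If $\lambda(p_k)=0$, stop.

Each step uses one gradient and one Hessian, and no other information about $f$.

**Theorem 2** *Let $f$ be self-concordant and let Assumption 1 hold. If $0<\lambda(p)\le1/10$, then $E_p$ has a center, and every center $q$ satisfies*
$$\lambda(q)\le9\lambda(p)^2.$$

*Proof* Use the notation of Lemma 2, so that $\sigma=a/b$. If $\exp_{p^\star}Y\in E_p$, then $\|Y\|_{p^\star}\le b$. Hence $\|\sigma Y\|_{p^\star}\le a$ and $\exp_{p^\star}(-\sigma Y)\in E_p$. So $p^\star$ is a center.

Let $q$ be any center. Write $q=\gamma(d)$ with $d\ge0$, where $\gamma(t)=\exp_{p^\star}tU$ and $\|U\|_{p^\star}=1$. For $Y=-(d+a)\dot\gamma(d)$ we have $\exp_qY=\gamma(-a)\in E_p$. Therefore $\gamma(d+\sigma(d+a))\in E_p$, and Lemma 2 gives $d+\sigma(d+a)\le b$. Thus
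$$d\le\frac{b-\sigma a}{1+\sigma}=b-a=8\lambda^2\le0.08 .$$
By (7), (4) and (2),
$$\omega(\lambda(q))\le f(q)-f^\star\le\omega_*(d)\le\omega\big(d/(1-d)\big).$$
Hence $\lambda(q)\le8\lambda^2/0.92\le9\lambda^2$. □

**Corollary 1** *Suppose also that $f$ is bounded below, and let $0<\epsilon\le1/10$. Algorithm 2 reaches $\lambda(p_k)\le\epsilon$ within*
$$\frac{f(p_0)-f^\star}{\omega(1/2)}+\log_2\ln\frac1\epsilon+O(1)$$
*steps. For Algorithm 1 the same holds with $\log_{3/2}$ in place of $\log_2$.*

*Proof* By (7), the first term bounds the number of steps taken before $\lambda\le1/2$. At that point $f-f^\star\le\omega_*(1/2)$, so (7) gives $\lambda\le1/10$ after $O(1)$ further steps. From then on, $9\lambda<1$ is at most squared by each step of Algorithm 2. In Algorithm 1, $\frac94\lambda<1$ is replaced by at most its power $3/2$. □

**Remark 1** Theorem 2 is optimal up to the factor 9. On the real line, the functions $-\lambda x+\omega(x)$ and $-\lambda x+\omega_*(x)$ have the same value and first two derivatives at $0$, where both have decrement $\lambda$. Their decrements at $x$ are $|(1-\lambda)x-\lambda|$ and $|(1+\lambda)x-\lambda|$. One of these is always at least $\lambda^2$.

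Definition 3 imposes infinitely many conditions. The next result replaces it by a finite computation, at the price of a factor $O(\sqrt n)$. A *logarithm* at $p$ of a point $z$ means any $X$ with $\exp_pX=z$.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $f$ be self-concordant, let Assumption 1 hold, and let $0<\lambda=\lambda(p)\le c/n$. Let $q$ be the damped Newton iterate of $p$. Take a basis of $T_qM$ whose Gram matrix for $\langle\cdot,\cdot\rangle_q$ has its eigenvalues in $[\lambda^2/\kappa,\kappa\lambda^2]$, where $\kappa\ge2$ need not be known. From this basis and $N_{f,p}$ one can compute a point $p_+$ with*
$$\lambda(p_+)\le C\sqrt n\,\lambda^2 .$$
*The computation uses $O(n^2\ln\kappa)$ exponentials and logarithms, and $O(\ln\kappa)$ factorizations of $n\times n$ matrices.*

*Proof* We take $c$ as small as needed. By (7), (8) and Theorem 1,
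$$f(q)=f(p)-\lambda^2/2+O(\lambda^3),\qquad\lambda(q)=O(\lambda^{3/2}).$$
For $Y\in T_qM$, let $X$ be a logarithm at $p$ of $\exp_qY$, and put $\mu(Y)=N_{f,p}(X)$. If $\|Y\|_q\le2\lambda$, then (5) at $q$ gives $f(\exp_qY)\le f(p)+2\lambda^2$. Then (3) at $p$ gives $\|X\|_p\le4\lambda$. Applying (5) at both points, we obtain
$$\mu(Y)=N_{f,q}(Y)+O(\lambda^3)\qquad(\|Y\|_q\le2\lambda).\tag{10}$$

*Scaling the basis.* Halve all the basis vectors $Y_1,\dots,Y_n$ until $\mu(Y_i)\le f(p)-\lambda^2/4$ for every $i$. By (10), vectors of norm at most $\lambda/2$ pass this test.

Conversely, suppose that $Y$ passes. Then $\|X\|_p\le2\lambda$, and so $f(\exp_qY)\le f(q)+\lambda^2/4+O(\lambda^3)$. By (3) at $q$, this forces $\|Y\|_q\le\lambda$.

Thus, after $O(\ln\kappa)$ halvings, $\|Y_i\|_q\le\lambda$ for all $i$. The least eigenvalue $\gamma$ of the matrix $\Gamma_{ij}=\langle Y_i,Y_j\rangle_q/\lambda^2$ is then at least $1/(16\kappa^2)$.

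*Conditioning the basis.* Compute the vector $g$ and the symmetric matrix $G$ given by
$$g_i=\frac{\mu(Y_i)-\mu(-Y_i)}{2\lambda^2},\qquad G_{ij}=\frac{\mu(Y_i+Y_j)-\mu(Y_i)-\mu(Y_j)+\mu(0)}{\lambda^2}.$$
Put $\bar g_i=\nabla_{Y_i}f(q)/\lambda^2$. By (10), $|g-\bar g|=O(\sqrt n\lambda)$ and $\|G-\Gamma\|=O(n\lambda)\le1/8$.

If $G\succeq\frac38I$, stop. Otherwise multiply the basis by $(G+\frac14I)^{-1/2}$ and repeat. We have
$$\Gamma\preceq G+\tfrac14I\preceq\Big(1+\frac3{8\gamma}\Big)\Gamma .$$
So the new matrix satisfies $\Gamma'\preceq I$ and $1/\gamma'\le1+3/(8\gamma)$. In particular, the new vectors again have norm at most $\lambda$. Within $O(\ln\kappa)$ rounds we reach $\gamma\ge1/2$, and the procedure stops by then.

*The step.* At termination, $\frac14I\preceq\Gamma\preceq\frac43G$. Put $y=-G^{-1}g$, $Y=\sum y_iY_i$ and $p_+=\exp_qY$. The direction $X_N(q)$ has coordinates $\bar y=-\Gamma^{-1}\bar g$, and $|\bar y|\le2\lambda(q)/\lambda=O(\lambda^{1/2})$. Now
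$$G(\bar y-y)=g-\bar g+(G-\Gamma)\bar y,$$
whose norm is $O(\sqrt n\lambda+n\lambda^{3/2})=O(\sqrt n\lambda)$. Hence $\|Y-X_N(q)\|_q=O(\sqrt n\lambda^2)$ and $\|Y\|_q=O(\lambda^{3/2})$. By (5), (6) and (8) at $q$,
$$f(p_+)-f^\star\le\tfrac12\|Y-X_N(q)\|_q^2+O(\lambda^{9/2})=O(n\lambda^4).$$
The claim follows from (7) at $p_+$. □

For path-following, the ordinary damped step is enough. The next theorem extends the path-following guarantee of [8] to the class of Definition 1.

**Theorem 4** *Let Assumption 1 hold, and let $F$ be self-concordant on $D$ with $\lambda_F^2\le\nu$ everywhere. Let $h$ be convex along geodesics, and suppose that $F_t=th+F$ is self-concordant for all $t\ge t_0>0$. Start from $p_0$ with $\lambda_{F_{t_0}}(p_0)\le1/18$. Set $t_{k+1}=(1+\beta)t_k$ with $\beta=1/(1+18\sqrt\nu)$, and obtain $p_{k+1}$ from $p_k$ by one damped Newton step for $F_{t_{k+1}}$. Then*
$$h(p_k)-\inf_Dh\le\frac{2\nu+1}{t_0(1+\beta)^k}.$$

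*Proof* We show by induction that $\lambda_{F_{t_k}}(p_k)\le1/18$. We have $dF_{t_{k+1}}=(1+\beta)\,dF_{t_k}-\beta\,dF$, and the Hessian of $F_t$ increases with $t$. Therefore
$$\lambda_{F_{t_{k+1}}}(p_k)\le(1+\beta)/18+\beta\sqrt\nu=1/9 .$$
Theorem 1 reduces this to $\frac32\cdot9^{-3/2}=1/18$.

Let $t=t_k$, and let $z$ minimize $F_t$. For $q=\exp_zX\in D$, put $\varphi(s)=F(\exp_zsX)$. If $\varphi'(0)>0$, then $1/\varphi'$ is positive on $[0,1]$ with derivative at most $-1/\nu$. So $\varphi'(0)\le\nu$ in every case, and
$$t(h(z)-h(q))\le-t\nabla_Xh(z)=\varphi'(0)\le\nu .$$
Next write $p_k=\exp_zX$. By (3), (8) and (2), $X$ has norm at most $1/17$ for the Hessian of $F_t$, and hence for that of $F$. By convexity of $F$,
$$t(h(p_k)-h(z))\le\omega_*(1/18)-\nabla_XF(z)\le\omega_*(1/18)+\sqrt\nu/17\le\nu+1 .$$
Adding the two estimates completes the proof. □

## 6 Illustrative examples

The following examples show that the exponent in Theorem 1 cannot be increased. In both, $f$ is half the squared Euclidean norm, and we construct the connection. The number $\eta>0$ is a sufficiently small absolute constant.

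### Example 1

**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. For each $K\ge1$ and $\lambda_0\in(0,1/32]$, there is a smooth, symmetric, complete connection on $\mathbb R^2$ with exactly one geodesic between any two points, for which $f(z)=|z|^2/2$ is self-concordant. Moreover, Algorithm 1, started at a suitable $p_0$ with $\lambda(p_0)=\lambda_0$, satisfies*
$$\lambda(p_{k+1})\ge c_0\lambda(p_k)^{3/2}\qquad(0\le k<K).$$

All the assumptions of [5] hold here, so (1) is false with any constant in place of 2. Taking $\lambda_0=1/32$ gives $\lambda(p_k)\ge(c_0^2/32)^{(3/2)^k}$ for $k\le K$ when $c_0\le1$. Thus the term $\log_{3/2}\ln(1/\epsilon)$ in Corollary 1 is exact for Algorithm 1, up to an additive constant.

*Proof* *A family of connections.* Use polar coordinates $(r,\vartheta)$. Let $\phi(r)$ be smooth and nondecreasing, with $\phi=1$ near $0$ and $\phi=\Lambda\sqrt r$ for $r\ge r_{\min}$. Such a function exists for any $r_{\min}>0$ if $\Lambda\ge1$ is large. Let $\psi(r,\vartheta)$ be smooth with compact support in the punctured plane, and suppose that $m=1+r\psi_r>0$. Define
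$$g=A^2dr^2+B^2d\vartheta^2,\qquad A=\frac1{\phi\sqrt m},\qquad B=re^\psi,$$
$$\alpha=\Big(\frac{1-m}{2r}-\frac{A_r}{2A}\Big)dr-\frac{A_\vartheta}A\,d\vartheta,\qquad\nabla_XY=\nabla^g_XY+\alpha(X)Y+\alpha(Y)X .$$
Here $\nabla^g$ is the Levi-Civita connection of $g$. Near the origin, $g$ is Euclidean and $\alpha=0$. The connection $\nabla$ is symmetric, and its geodesics are reparametrized geodesics of $g$.

The $g$-Hessian of $f=r^2/2$ has $rr$, $r\vartheta$ and $\vartheta\vartheta$ components $1-rA_r/A$, $-rA_\vartheta/A$ and $mB^2/A^2$. Subtracting $\alpha\otimes df+df\otimes\alpha$ gives
$$\nabla^2f=\frac m{A^2}\,g=\phi^2m^2g,\qquad X_N=-\frac rm\,\partial_r,\qquad\lambda=\frac r{\sqrt m}.\tag{11}$$
Along a $\nabla$-geodesic, $\frac d{dt}\ln g(\dot\gamma,\dot\gamma)=-4\alpha(\dot\gamma)$. Since $mA^2$ depends only on $r$,
$$d\ln(m/A^2)-4\alpha=(m_r/m+2\psi_r)\,dr .$$
Consequently,
$$\nabla_X^3f=(m_r/m+2\psi_r)\,dr(X)\,\nabla_X^2f.\tag{12}$$
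By (11), $|dr(X)|\le m^{-1/2}\|X\|_p$. So $f$ is self-concordant if $|m_r/m+2\psi_r|\le2\sqrt m$.

*Lenses.* Fix a smooth function $\chi$ with compact support in $(\frac14,\frac12)\times(-1,1)$, such that $\chi(x,\xi)=\zeta(x)\xi$ for $|\xi|\le\frac12$, where $\zeta\ge0$ and $\zeta\not\equiv0$. For a point $(R,\vartheta_0)$ with $4r_{\min}\le R\le1/32$, put
$$x=r/R,\qquad y=\Lambda\sqrt R\,(\vartheta-\vartheta_0),\qquad\psi=\eta R\,\chi(x,y/\sqrt R).$$
We call this $\psi$ the *lens* of the point. It is supported in the annulus $R/4<r<R/2$. We will use sums of finitely many lenses in disjoint annuli.

On such an annulus, $g$ is a constant multiple of
$$\bar A^2dx^2+\bar B^2dy^2,\qquad\bar A=(xm)^{-1/2},\qquad\bar B=xe^\psi,\qquad m=1+x\psi_x.\tag{13}$$
The functions $\psi$ and $m-1$, and their $(x,y)$-derivatives of order at most two, are $O(\eta)$. For $\psi=0$ the metric (13) has curvature $-1/(2x)\le-1$. So its curvature is negative when $\eta$ is small. Away from the lenses, $g$ has curvature $-\phi\phi'/r\le0$.

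The metric $g$ is complete because $\int^\infty dr/\phi=\infty$. By the Cartan–Hadamard theorem [14], geodesics between points are unique, and every geodesic ray eventually leaves any compact set for good. Outside the lenses, $\phi^2g(\dot\gamma,\dot\gamma)$ is constant by (11) and (12), so the $g$-speed stays bounded. Hence $\nabla$ is complete. Finally, $m_r$ and $\psi_r$ are $O(\eta)$, so $f$ is self-concordant.

*Deflection by a lens.* Let $p=(R,\vartheta_0)$, and suppose that its lens is the only one meeting the disc $r\le R$. By (11), $\lambda(p)=R$, and the Newton geodesic starts radially inward from $(x,y)=(1,0)$.

Let $s$ be arclength for (13), and put $L=\bar B^2y_s$ and $\delta=\eta\sqrt R$. In the strip $|y|\le\sqrt R/2$ we have $\psi=\delta\zeta(x)y$. There the geodesic equations give
$$L_s=-\frac{\delta x\zeta'(x)}{2m}\Big(1-\frac{L^2}{\bar B^2}\Big)+\delta\zeta(x)\frac{L^2}{\bar B^2},\qquad x_s=-\sqrt{xm\Big(1-\frac{L^2}{\bar B^2}\Big)} .$$
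As long as $x\ge\frac14$, $|L|\le\frac18$ and $|y|\le\sqrt R/2$, we have $dL/dx=O(\delta)$ and $dy/dx=O(|L|)$. Thus $L$ and $y$ are $O(\eta\sqrt R)$. For small $\eta$, the restrictions on $L$ and $y$ therefore hold until $x=\frac14$.

It follows that $m=1+O(\delta^2)$ and $dL/dx=\frac12\delta\sqrt x\,\zeta'(x)+O(\delta^3)$. Integrating by parts, we find that at $x=\frac14$,
$$L=\frac\delta4\int\frac{\zeta(x)}{\sqrt x}\,dx+O(\delta^3)\ge c_0\sqrt R,$$
with an absolute constant $c_0\in(0,1]$.

In the disc $r\le R/4$ the metric is rotationally symmetric. Clairaut's relation says that $r$ times the sine of the angle with the radial direction is constant. On entering the disc, this sine is $4L$. So the least value of $r$ on the geodesic is $RL\ge c_0R^{3/2}$.

Let $R_+$ be the radius of the damped Newton iterate $p_+$. Theorem 1 gives $R_+^2/2\le R^3$. Therefore
$$c_0R^{3/2}\le R_+\le\sqrt2R^{3/2}\le R/4.\tag{14}$$

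*Iteration.* Put $\rho_0=\lambda_0$ and $\rho_{k+1}=c_0\rho_k^{3/2}$, and choose $r_{\min}=\rho_K/4$. Start at a point $p_0$ of radius $R_0=\lambda_0$. Given $p_k$, of radius $R_k\ge\rho_k$, insert its lens and take one step.

By (14), the annuli are disjoint and $R_{k+1}\ge\rho_{k+1}$. By Lemma 1, the step stays in $r\ge R_{k+1}$, so later lenses do not alter it. After $K$ insertions, $m=1$ at every iterate. Hence $\lambda(p_k)=R_k$, and (14) proves the theorem. □

### Example 2

The connection of Example 1 is not claimed to come from a metric. We now show that the same loss occurs for Levi-Civita connections, the setting of [8]. In this example geodesics need not be unique.

**Theorem 6** *There is an absolute constant $c_1>0$ with the following property. For each integer $\ell\ge1$ and each $\rho\in(0,1/\ell]$, there is a complete Riemannian metric on $\mathbb R^{2\ell+1}$ for which half the squared Euclidean norm is self-concordant. Moreover, for a suitable $p_0$ with $\rho\le\lambda(p_0)\le2\rho$, Algorithm 1 gives*
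$$\lambda(p_1)\ge c_1\sqrt\ell\,\lambda(p_0)^2 .$$
*For $\rho=1/\ell$, the right side is at least $c_1\lambda(p_0)^{3/2}$.*

*Proof* Use coordinates $x$ and $z=(z_1,\dots,z_{2\ell})=(v_1,u_1,\dots,v_\ell,u_\ell)$, and let $f=(x^2+|z|^2)/2$.

*A force field.* Fix smooth, compactly supported functions $\chi$, $\zeta$ and $b$ on $\mathbb R$ as follows:

- $0\le\chi\le1$, $\chi=1$ on $[\frac12,2]$, and $\chi=0$ outside $[\frac14,3]$;
- $\zeta=1$ on $[-1,1]$;
- $b(s)=s$ on $[-1,1]$.

Put
$$\chi_j=\chi(\sqrt\ell\,v_j/\rho),\qquad P(u)=\eta\rho^2b(u/\rho^2),\qquad Q(u)=uP'(u)+2P(u).$$
Then $P,Q=O(\eta\rho^2)$ and $P',Q'=O(\eta)$. Define $s_0=0$ and
$$s_j=(1-\chi_j)s_{j-1}+\chi_jQ(u_j),\qquad F_{v_j}=-\frac{\chi_js_{j-1}}{v_j},\qquad F_{u_j}=\chi_jP'(u_j).$$
Each $s_j$ is a convex combination of $0$ and values of $Q$, so $s_j=O(\eta\rho^2)$. Also $F_{v_j}=O(\eta\rho\sqrt\ell)$. The field $F$ is smooth and *triangular*: $F_i$ depends only on $z_1,\dots,z_i$.

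The sum $W=z\cdot F$ telescopes:
$$W=s_\ell-2\sum_j\chi_jP(u_j)=O(\eta\ell\rho^2)=O(\eta).$$
Let $e_i=\partial_iW+2F_i$. Then
$$e_{u_j}=\pi_jQ'(u_j),\qquad\text{where }\ \pi_j=\chi_j\prod_{i>j}(1-\chi_i)\ge0\ \text{ and }\ \sum_j\pi_j\le1 .$$
Moreover,
$$e_{v_j}=\frac{\partial\chi_j}{\partial v_j}\Big[(Q(u_j)-s_{j-1})\prod_{i>j}(1-\chi_i)-2P(u_j)\Big]+2F_{v_j}=O(\eta\rho\sqrt\ell).$$
Hence $|e|=O(\eta+\eta\ell\rho)=O(\eta)$.

*An auxiliary connection.* Consider the symmetric connection with geodesic equations
$$\ddot x=0,\qquad\ddot z=\zeta(x)F(z)\dot x^2.\tag{15}$$
Along its geodesics,
$$f''=(1+\zeta W)\dot x^2+|\dot z|^2,\qquad f'''=\zeta'W\dot x^3+\zeta\,(e\cdot\dot z)\dot x^2.\tag{16}$$
For small $\eta$, it follows that $\nabla_X^2f\ge|X|^2/2$ and $|\nabla_X^3f|\le(\nabla_X^2f)^{3/2}$.

Let $p_0$ be the point with $x=\rho$, $v_j=\rho/\sqrt\ell$ and $u_j=0$. There $W=0$, so $X_N=-p_0$ and $\lambda(p_0)=\sqrt2\rho$. On the Newton geodesic, for $0\le t\le1$, we have $x=\rho(1-t)$ and $\ddot z=\rho^2F$.

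Since $\ddot u_j=O(\eta\rho^2)$, we have $|u_j|\le\rho^2$. Therefore $\ddot u_j=\eta\rho^2\chi_j\ge0$. Also
$$\sqrt\ell\,v_j/\rho=1-t+O(\eta\ell\rho^2),$$
so $\chi_j=1$ for $t\le\frac14$. It follows that $u_j\ge\eta\rho^2/32$ for $\frac14\le t\le1$. This range contains the damped step length. By (16),
$$\lambda(p_1)\ge|u|\ge\frac\eta{64}\sqrt\ell\,\lambda(p_0)^2.\tag{17}$$

*Passage to a metric.* Let $U_i=\int_0^{z_i}F_i\,dz_i$, which depends only on $z_1,\dots,z_i$. Each $U_i$ is a polynomial in functions of single coordinates, and these functions have compactly supported derivatives. For small $\tau>0$, put
$$U=\zeta(x)\sum_i\tau^iU_i,\qquad g_\tau=(1+2U)\,dx^2+\sum_i\tau^i\,dz_i^2 .$$
This metric is uniformly equivalent to a constant one, so it is complete. Its geodesic equations are
$$\ddot z_i=\zeta(x)\Big(F_i+\sum_{k>i}\tau^{k-i}\partial_iU_k\Big)\dot x^2,\qquad\ddot x=-\frac{U_x\dot x^2+2\dot x\sum_i\partial_iU\,\dot z_i}{1+2U}.$$

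Let $\tau\to0$ with all other data fixed. The coefficients of these equations, and their first derivatives, converge to those of (15) uniformly on $\mathbb R^{2\ell+1}$. The acceleration of each coordinate vanishes when that coordinate lies outside a fixed bounded interval. So the same uniform convergence holds for the coefficients of $x\ddot x+z\cdot\ddot z$. Hence the coefficients of $\nabla^2f$ and $\nabla^3f$ converge uniformly to those in (16).

For small $\tau$, the function $f$ is therefore self-concordant for $g_\tau$. Geodesics depend continuously on the coefficients, so $p_1$, $\lambda(p_0)$ and $\lambda(p_1)$ converge as well. By (17), the theorem holds with $c_1=\eta/65$. □

## 7 Conclusions

Under Assumption 1, self-concordance along geodesics is enough for a uniform Newton theory. The damped Newton method has worst-case order exactly $3/2$. This order already gives a doubly logarithmic local phase and the usual path-following complexity. Order two is recovered from the same derivatives by taking a center of the model ellipsoid after mapping it into the manifold.

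Two questions are left open. The first is whether the constant in Theorem 3 can be made independent of the dimension at polynomial cost. The second is whether the ordinary Newton step has a uniform quadratic rate on Hadamard manifolds, or on Riemannian manifolds of a fixed dimension. Our examples do not cover those cases.
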